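\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x^{\star}}
\newcommand{\fs}{f^{\star}}
\newcommand{\Ls}{L_{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Accelerated mirror descent and the curvature at the minimizer:\\
nearly optimal rates on the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

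\begin{document}
\maketitle

\begin{abstract}
We consider the minimization over the probability simplex of a convex function
that is $L_f$-smooth in the $\ell^1$ norm. Experiments by Dobson, Sanz-Serna and
Zygalakis suggest that the learning rate of accelerated mirror descent should be
set by the Hessian weighted with the minimizer, and not by $L_f$. Let
$\Ls\le L_f$ be the largest spectral radius, over the simplex, of the Hessian
multiplied by the Jacobian of the mirror map at a minimizer. We prove that, up to
logarithmic factors and in dimension $d\ge 64N$, the optimal worst-case error
after $N$ gradient evaluations is
\[
\frac{\Ls}{N^2}+\frac{L_f}{N^3}.
\]
The upper bound holds in every dimension. It is attained by a deterministic
variant of accelerated mirror descent with step-size control, at a cost of
$\cO(d)$ operations per gradient. The lower bound applies to all randomized
first-order methods. For quadratic objectives with a factored Hessian, a
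randomized algorithm removes the second term. We also show that no improvement of
this kind is possible on the hypercube.
\end{abstract}

\noindent\textbf{Keywords:} accelerated methods, probability simplex, mirror map,
Lyapunov function, step-size control, oracle complexity

\section{Introduction}

Many tasks in statistics and learning ask for the best mixture of a large number
of candidates. They lead to the problem
\begin{equation}\label{eq:min}
\fs=\min_{x\in\Delta}f(x),\qquad
\Delta=\Big\{x\in\R^d: x\ge0,\ \sum_i x_i=1\Big\},
\end{equation}
where $f$ is convex and $L_f$-smooth in the $\ell^1$ norm. Accelerated mirror
descent (AMD) with the entropic mirror map and learning rate $1/L_f$ has error
$\cO(L_f\log d/N^2)$ after $N$ steps \cite{T08,DSZ}. In high dimension and over
the whole class, this cannot be improved by more than logarithmic factors
\cite{GN15}.

Dobson, Sanz-Serna and Zygalakis \cite{DSZ} derive AMD from the ordinary
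differential equation (ODE) of Krichene, Bayen and Bartlett \cite{KBB15}. They
observe that in the ODE the gradient is multiplied by a diagonal matrix whose
entries are the current weights. This leads them to take the learning rate from
the spectral radius of $\diag(\xs)\nabla^2f$, where $\xs$ is the minimizer
\cite[Section 5.1.3]{DSZ}. In their quadratic example the resulting learning rate
exceeds $1/L_f$ by a factor of more than one hundred, and the convergence is much
faster. They ask for an analysis of this phenomenon and conjecture that relative
smoothness \cite{BBT17,LFN18} may provide it.

Global relative smoothness does not. For quadratics, the constant
$\sup_z\rho(\diag(z)\nabla^2f)$ equals $L_f$, as one sees by letting $z$ approach
a vertex. For general functions, relative smoothness does not allow acceleration
\cite{DTAB22}, even when the reference function is the entropy \cite{AO26}. This
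leaves open the question raised by the experiment itself: \emph{is the cost of
\eqref{eq:min} governed by the curvature weighted with the minimizer?} The
difficulty is that the weights are unknown. The iterates may put their mass on
coordinates of large curvature that the minimizer ignores.

Several lines of work are related to this question. Adaptive accelerated Bregman
methods \cite{HRX21,XC26} exploit the geometry met along the trajectory, but their
accelerated rates depend on quantities observed during the run or on additional
compatibility conditions. A diagonal preconditioner may be learned by
multidimensional backtracking \cite{KPSH23}, without acceleration and with a loss
that is polynomial in $d$. Rates faster than $1/N^2$ are known under Euclidean
smoothness on $\ell^1$-type sets \cite{L26}, and there are corresponding
improvements for matrix games \cite{KOS26}; these bounds involve global norms of
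the data. Bounds that are independent of the largest entry of the data are
available for packing and covering problems \cite{DK26}, where nonnegativity is
essential.

Here we answer the question up to logarithmic factors. Let $\Ls$ be the weighted
curvature defined in \eqref{eq:constants} below. Theorem~\ref{th:upper} shows that
accuracy $\eps$ is reached with
\[
\widetilde\cO\Big((\Ls/\eps)^{1/2}+(L_f/\eps)^{1/3}\Big)
\]
gradient evaluations, without knowledge of $\xs$ or $\Ls$; the tilde hides powers
of $\log(2dL_f/\eps)$. The global constant is thus relegated to a term of lower
order. In particular, every smooth convex function that is minimized at a vertex
can be optimized at the rate $\widetilde\cO(L_f/N^3)$. Theorem~\ref{th:lower}
shows that in high dimension both terms are needed by any method that only sees
values and gradients. Theorem~\ref{th:quad} shows that for
$f(x)=\frac12\|Bx\|_2^2+\inner{c,x}$, with no sign conditions on $B$, a randomized
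method that multiplies by $B$ and $B^T$ needs only the first term. Both of our
algorithms modify AMD; we make no claim about unmodified AMD with a large
learning rate.

Section~\ref{sec:setting} introduces the local constants.
Section~\ref{sec:alg} describes and analyses the algorithm.
Section~\ref{sec:lower} contains the lower bounds, for the simplex and for the
hypercube, and Section~\ref{sec:quad} deals with quadratic objectives.

\section{The mirror flow and the curvature at the minimizer}\label{sec:setting}

\subsection{The setting}

Throughout, $d\ge2$, $\xs$ is a fixed minimizer of \eqref{eq:min}, and the
following hypothesis is in force.

\begin{assumption}\label{as:f}
On an open convex set containing $\Delta$, the function $f$ is convex,
differentiable and $L_f$-smooth, that is,
$\|\nabla f(x)-\nabla f(y)\|_\infty\le L_f\|x-y\|_1$.
\end{assumption}

Scalar functions act on vectors componentwise, $\one=(1,\dots,1)$, and $\rho$
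denotes the spectral radius. Constants implied by $\cO$ are absolute, and
operations on real numbers, including $\exp$ and $\log$, have unit cost. The
mirror map is $\chi(\zeta)=\exp(\zeta)/\sum_j\exp(\zeta_j)$. We use the
nonnegative divergences
\[
D_f(x,y)=f(x)-f(y)-\inner{\nabla f(y),x-y},\qquad
\KL(u,w)=\sum_i\Big(u_i\log\frac{u_i}{w_i}-u_i+w_i\Big).
\]
The second is defined for $u\ge0$, $w>0$, and is convex in $w$.

Two standard identities, both checked by expanding the definitions, will be used
repeatedly. For positive vectors $z,w$,
\begin{equation}\label{eq:three}
\KL(\xs,z)-\KL(\xs,w)=\inner{\log w-\log z,\xs-z}-\KL(z,w).
\end{equation}
For $x,z\in\Delta$, $A,\alpha>0$ and $y=(Ax+\alpha z)/(A+\alpha)$,
\begin{equation}\label{eq:avg}
(A+\alpha)\big(f(y)-\fs\big)-A\big(f(x)-\fs\big)
=\alpha\inner{\nabla f(y),z-\xs}-AD_f(x,y)-\alpha D_f(\xs,y).
\end{equation}

\subsection{The local constants}

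The Jacobian of $\chi$ at $\zeta$ is $\diag(x)-xx^T$, with $x=\chi(\zeta)$. This
expression also makes sense on the boundary of $\Delta$, and we put
\[
J=\diag(\xs)-\xs{\xs}^T,\qquad
\Var(g)=g^TJg=\inner{g^2,\xs}-\inner{g,\xs}^2 .
\]
Note that $\Var^{1/2}$ is a seminorm bounded by $\|\cdot\|_\infty$. At an
equilibrium that corresponds to $\xs$, the mirror flow
$\dot\zeta=-\nabla f(\chi(\zeta))$ has Jacobian $-\nabla^2f(\xs)J$. This motivates
the definition
\[
\lambda(x)=\rho\big(J\,\nabla^2f(x)\big).
\]
If $f$ is not $C^2$, we let $\lambda(x)$ be the maximum of $\rho(JH)$ over all
limits $H$ of Hessians at points that tend to $x$; the Hessian exists almost
everywhere. Given an accuracy $\eps\in(0,L_f]$, we set
\begin{equation}\label{eq:constants}
\Ls=\sup_{x\in\Delta}\lambda(x),\qquad
\kappa=\sup_{x\in\Delta}\frac{\lambda(x)}{\max\{\eps,\ f(x)-\fs\}},\qquad
K=\frac{L_f}{\eps}.
\end{equation}
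Since $\rho(JH)\le\rho(\diag(\xs)H)\le\sum_i\xs_iH_{ii}\le L_f$, we have
$\kappa\le\Ls/\eps\le K$. For quadratics, the first inequality in this chain shows
that $\Ls$ does not exceed the constant used in the experiments of \cite{DSZ}.

Our upper bound is expressed through $\kappa$, which discounts the curvature at
points that are far from optimal. The following cases illustrate the definitions.

\begin{itemize}
\item \emph{Vertices.} If $\xs$ is a vertex, then $J=0$ and $\Ls=\kappa=0$.

\item \emph{Quadratics.} If $\nabla^2f=B^TB$, then $\Ls=\eps\kappa=\rho(BJB^T)$.
This is the largest eigenvalue of the covariance matrix of the columns of $B$
under the distribution $\xs$. By contrast, $L_f$ is the largest squared length of
a column.

\item \emph{Unique minimizers.} If $f$ is $C^2$ and $\xs$ is unique, continuity
and compactness give $\eps\kappa\to\lambda(\xs)$ as $\eps\to0$.

\item \emph{Logistic regression.} Let
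$f(x)=\frac1m\sum_{j=1}^m\varphi(\inner{v_j,x})$, with
$\varphi(t)=\log(1+e^{-t})$ and $\|v_j\|_\infty\le R$. From
$|\varphi'''|\le\varphi''$ we get $\varphi''(t)\le e\,\varphi''(t')$ if
$|t-t'|\le1$. Otherwise,
$D_\varphi(t,t')\ge\varphi''(t)\int_0^1se^{-s}ds\ge\varphi''(t)/4$. Hence
$\lambda(x)\le e\lambda(\xs)+4R^2D_f(x,\xs)$. Since $D_f(x,\xs)\le f(x)-\fs$,
\[
\kappa\le e\,\lambda(\xs)/\eps+4R^2,
\]
a bound in which the only Hessian is that at the minimizer.
\end{itemize}

The next lemma is a form of co-coercivity that only needs information on a
segment.

\begin{lemma}\label{lem:seg}
Let $x,y\in\Delta$, $g=\nabla f(y)-\nabla f(x)$, and suppose that
$\lambda\le\bar\lambda$ on the segment $[x,y]$. For each integer $\nu\ge1$,
\[
\Var(g)^{1/2}\le\sqrt{\nu\bar\lambda D_f(x,y)}+2^{1-\nu}L_f,\qquad
\|g\|_\infty\le\sqrt{\nu L_fD_f(x,y)}+2^{1-\nu}L_f .
\]
\end{lemma}

\begin{proof}
Let $x'$ and $x'+v$ lie on the segment. By the mean value theorem for Lipschitz
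maps \cite[Proposition 2.6.5]{C83}, $\nabla f(x'+v)-\nabla f(x')=Hv$, where $H$ is
a convex combination of limits of Hessians at points of the segment. Thus $H$ is
symmetric and positive semidefinite, with $H_{ii}\le L_f$. Moreover
$\rho(JH)\le\bar\lambda$, because $\rho(JH)=\lambda_{\max}(J^{1/2}HJ^{1/2})$ is
convex in $H$. It follows that
\begin{equation}\label{eq:coco}
\Var(Hv)\le\bar\lambda\inner{Hv,v},\qquad \|Hv\|_\infty^2\le L_f\inner{Hv,v}.
\end{equation}
Put $G(t)=\nabla f(x+t(y-x))$ and $p(t)=\inner{G(t),y-x}$. The function $p$ is
nondecreasing and $D_f(x,y)=\int_0^1t\,dp(t)$. With $t_j=2^{-j}$,
\eqref{eq:coco} gives
\[
\Var\big(G(t_{j-1})-G(t_j)\big)\le\bar\lambda\,t_j\big(p(t_{j-1})-p(t_j)\big)
\le\bar\lambda\int_{t_j}^{t_{j-1}}t\,dp(t).
\]
Add the square roots for $j=1,\dots,\nu$, apply the Cauchy--Schwarz inequality and
use $\|G(t_\nu)-G(0)\|_\infty\le2^{1-\nu}L_f$. This proves the first bound. The
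second is obtained in the same way from the second inequality in \eqref{eq:coco}.
\end{proof}

\section{An accelerated scheme with step-size control}\label{sec:alg}

\subsection{The algorithm}

With damping parameter $2$ and independent variable $A=t^2/4$, the system of
\cite{KBB15} reads
\begin{equation}\label{eq:ode}
\frac{d\zeta}{dA}=-\nabla f(x),\qquad \frac{d}{dA}(Ax)=\chi(\zeta).
\end{equation}
Algorithm~\ref{alg:main} is a predictor--corrector scheme for \eqref{eq:ode}. Its
trial increment of $A$ is $a_k$, and $a_k^2/A_k$ plays the role of the learning
rate. We write
\[
E=2+\log d,\qquad \nu=\lceil\log_2(64EK)\rceil .
\]

\begin{algorithm}[ht]
\caption{Accelerated mirror descent with step-size control}\label{alg:main}
\begin{algorithmic}
\Require $L_f$, $\eps\in(0,L_f]$, $\theta\in(0,1]$
\State 0. $w_0=\one/d$; \ $x_0=$ a vertex minimizing
$\inner{\nabla f(w_0),\cdot}$; \ $A_0=\alpha_0=1/(3L_f)$; \ $k=0$
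\While{$A_k<E/\eps$}
\State 1. $a_k=\theta A_k$, \quad $z_k=\chi\big(\log w_k-a_k\nabla f(x_k)\big)$
\State 2. Let $y(\alpha)=\dfrac{A_kx_k+\alpha z_k}{A_k+\alpha}$ and
$s(\alpha)=a_k\big(\nabla f(y(\alpha))-\nabla f(x_k)\big)$.
\State \phantom{2.} Try $\alpha=\min\{a_k,2\alpha_k\}$.
\State \phantom{2.} If $\|s(\alpha)\|_\infty>\frac18$, bisect $[0,\alpha]$ to find
a new $\alpha$ with $\frac1{16}\le\|s(\alpha)\|_\infty\le\frac18$.
\State 3. $\alpha_{k+1}=\alpha$, \ $A_{k+1}=A_k+\alpha$, \ $x_{k+1}=y(\alpha)$, \
$s_k=s(\alpha)$, \ $t_k=\alpha/a_k$
\State 4. $r_k=s_k-\inner{s_k,x_k}\one$, \quad
$z_k^+=\chi\big(\log z_k-r_k-r_k^2\big)$
\State 5. $w_{k+1}=(1-t_k)w_k+t_kz_k^+$, \quad $k\gets k+1$
\EndWhile
\State \Return $x_k$
\end{algorithmic}
\end{algorithm}

The vector $s_k$ is the difference between two approximations to the increment of
$\zeta$, so Step 2 is a local error test of the kind used in ODE solvers. The term
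$-r_k^2$ in Step 4 lowers the weight of the coordinates that have a large local
error. As a result, the local error enters the analysis weighted with $\xs$
instead of with the iterate.

\begin{remark}
Quadratic corrections of this type come from online learning
\cite{CMS07,SL14,CLW21}. The combination of a predicted gradient with the identity
\eqref{eq:avg} follows \cite{Cu19,JRGS20}, and the partial acceptance in Step 5 is
related to the momentum damping of \cite{CHJJS22}. The correction is only useful
when $\|s_k\|_\infty$ is bounded, and enforcing this through the Lipschitz bound
would bring back a learning rate of order $1/L_f$. The main point below is that
the test fails only rarely, because each failure dissipates a definite amount of
the Lyapunov function.
\end{remark}

\subsection{A Lyapunov function}

We add a third term to the usual Lyapunov function of \eqref{eq:ode}:
\[
V_k=A_k\big(f(x_k)-\fs\big)+\KL(\xs,w_k)+\frac{\alpha_k}{2}D_f(\xs,x_k).
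\]
All three terms are nonnegative. We abbreviate $\cD_k=D_f(x_k,x_{k+1})$.

\begin{lemma}\label{lem:step}
For Algorithm~\ref{alg:main}, $V_0\le E-1$ and
\begin{equation}\label{eq:step}
V_{k+1}\le V_k+t_k\Var(s_k)-\tfrac34A_k\cD_k .
\end{equation}
\end{lemma}

\begin{proof}
Since $\Delta$ has $\ell^1$ diameter $2$, we have $D_f\le2L_f$ on
$\Delta\times\Delta$. By the choice of $x_0$,
\[
f(x_0)\le f(w_0)+\inner{\nabla f(w_0),\xs-w_0}+2L_f\le\fs+2L_f .
\]
Therefore $V_0\le\frac23+\log d+\frac13=E-1$.

For \eqref{eq:step}, we begin with the entropy term. The vector
$\log w_k-\log z_k$ equals $a_k\nabla f(x_k)$ up to a multiple of $\one$, so
\eqref{eq:three} gives
\[
\KL(\xs,z_k)-\KL(\xs,w_k)\le a_k\inner{\nabla f(x_k),\xs-z_k}.
\]
We have $\|r_k\|_\infty\le\frac14$, and $\exp(-t-t^2)\le1-t$ for $|t|\le\frac12$.
Hence
\begin{align}
\KL(\xs,z_k^+)-\KL(\xs,z_k)
&=\inner{r_k+r_k^2,\xs}+\log\inner{\exp(-r_k-r_k^2),z_k}\label{eq:corr}\\
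&\le\inner{s_k,\xs-z_k}+\inner{r_k^2,\xs}.\nonumber
\end{align}
Adding the two bounds and using the convexity of $\KL(\xs,\cdot)$, we find
\[
\KL(\xs,w_{k+1})-\KL(\xs,w_k)
\le\alpha_{k+1}\inner{\nabla f(x_{k+1}),\xs-z_k}+t_k\inner{r_k^2,\xs}.
\]
When this is added to \eqref{eq:avg} the gradient terms cancel, and
\begin{equation}\label{eq:almost}
V_{k+1}-V_k\le t_k\inner{r_k^2,\xs}-A_k\cD_k
-\frac{\alpha_{k+1}}2D_f(\xs,x_{k+1})-\frac{\alpha_k}2D_f(\xs,x_k).
\end{equation}

It remains to replace the second moment by the variance. We have
$\inner{r_k^2,\xs}=\Var(s_k)+\mu^2$, where
\[
\mu=\inner{s_k,\xs-x_k}=a_k\big(D_f(\xs,x_k)+\cD_k-D_f(\xs,x_{k+1})\big).
\]
The first expression shows that $|\mu|\le\frac14$. The second then gives
\[
t_k\mu^2\le\frac{\alpha_{k+1}}4\big(D_f(\xs,x_k)+\cD_k+D_f(\xs,x_{k+1})\big).
\]
Substitute this into \eqref{eq:almost} and use $\alpha_{k+1}\le2\alpha_k$ and
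$\alpha_{k+1}\le A_k$.
\end{proof}

\subsection{Convergence}

\begin{theorem}\label{th:upper}
Suppose that Assumption~\ref{as:f} holds, let $0<\eps\le L_f$, and put
\[
\theta_\star=\min\big\{(16\nu E\kappa)^{-1/2},\ (\nu E^2K)^{-1/3}\big\},
\]
where the first entry is omitted if $\kappa=0$.
\begin{enumerate}
\item If $\theta\le\theta_\star$, Algorithm~\ref{alg:main} stops after at most
$2^{13}\nu/\theta$ gradient evaluations and returns a point $x\in\Delta$ with
$f(x)-\fs\le\eps$.
\item Run the algorithm successively with $\theta=1,\frac12,\frac14,\dots$,
abandon any run that exceeds $2^{13}\nu/\theta$ gradient evaluations, and keep the
output with the smallest value of $f$. The point kept has error at most $\eps$
after
\begin{equation}\label{eq:count}
\cO\Big(\big(\kappa^{1/2}+K^{1/3}\big)\log^2(2dK)\Big)
\end{equation}
evaluations of $\nabla f$ or $f$, each accompanied by $\cO(d)$ operations.
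\end{enumerate}
\end{theorem}

\begin{proof}
Part 2 follows from Part 1 by summing a geometric series, since $E$ and $\nu$ are
$\cO(\log(2dK))$. We prove Part 1. At each step that is executed,
$a_k\le A_k<E/\eps$ and $A_{k+1}\le2E/\eps$. Also,
$2^{1-\nu}L_f\le\eps/(32E)$ by the choice of $\nu$.

\emph{The Lyapunov function stays bounded.} We show by induction that
\begin{equation}\label{eq:ind}
V_k+\frac12\sum_{j<k}A_j\cD_j\le E-1+\frac{\eps}{2E}(A_k-A_0)\le E .
\end{equation}
This holds for $k=0$. Suppose that it holds for $k$ and that step $k$ is executed.
Since $\Var(s_k)\le\frac1{64}$, Lemma~\ref{lem:step} gives the preliminary bound
$V_{k+1}\le2E$. Thus $f-\fs\le2E/A_k$ at $x_k$ and at $x_{k+1}$, and by convexity
on the segment between them. As $\eps\le2E/A_k$, the definition of $\kappa$ shows
that $\lambda\le2E\kappa/A_k$ on that segment. Lemma~\ref{lem:seg} now yields
\[
t_k\Var(s_k)\le4\theta^2\nu E\kappa\,A_k\cD_k
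+2\alpha_{k+1}a_k\Big(\frac{\eps}{32E}\Big)^2
\le\frac14A_k\cD_k+\frac{\eps}{2E}\alpha_{k+1}.
\]
Together with \eqref{eq:step}, this proves \eqref{eq:ind} for $k+1$. In
particular, when the algorithm stops, $f(x_k)-\fs\le E/A_k\le\eps$.

\emph{The error test rarely fails.} Call a step \emph{shortened} if it uses
bisection. For such a step, the second bound in Lemma~\ref{lem:seg} gives
\[
\tfrac1{16}\le\|s_k\|_\infty\le a_k\sqrt{\nu L_f\cD_k}+\tfrac1{32}.
\]
Since $a_k^2\le\theta^2A_kE/\eps$, it follows that
$A_k\cD_k\ge2^{-10}/(\theta^2\nu EK)$. By \eqref{eq:ind},
$\sum_kA_k\cD_k\le2E$. The number of shortened steps is therefore at most
\begin{equation}\label{eq:short}
2^{11}\theta^2\nu E^2K\le2^{11}/\theta .
\end{equation}

\emph{The total cost.} The function $\alpha\mapsto\|s(\alpha)\|_\infty$ vanishes
at $0$ and is Lipschitz with constant $2a_kL_f/A_k\le2L_f$. Bisection maintains an
interval with a value below $\frac1{16}$ at its left end and a value above
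$\frac18$ at its right end. The length of such an interval exceeds $1/(32L_f)$,
and initially it is at most $E/\eps$. So at most $\nu$ midpoints are tried. The
same Lipschitz bound shows that a shortened step has
$\alpha_{k+1}\ge1/(32L_f)$.

A step that is not shortened uses one new gradient. It is either \emph{full},
with $\alpha_{k+1}=a_k$, or \emph{doubling}, with $\alpha_{k+1}=2\alpha_k<a_k$. A
full step multiplies $A_k$ by $1+\theta\ge2^\theta$, so there are at most
$1+\theta^{-1}\log_2(3EK)\le\nu/\theta$ full steps. At the start, and after a full
step, we have $a_k\le2\alpha_k$. Every maximal sequence of doubling steps thus
follows a shortened step, and its length is at most $\log_2(32EK)\le\nu$. By
\eqref{eq:short}, the number of gradient evaluations is at most
\[
2+\frac{\nu}{\theta}+(2\nu+1)\frac{2^{11}}{\theta}\le\frac{2^{13}\nu}{\theta}.
\qedhere
\]
\end{proof}

The procedure in Part 2 only requires $L_f$ and $\eps$. If a bound
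$\Ls\le\Lambda$ and a budget of $N$ evaluations are given, we may choose $\eps$
accordingly and obtain
\begin{equation}\label{eq:rate}
f(x)-\fs=\cO\Big(\frac{\Lambda\log^4(2dN)}{N^2}+\frac{L_f\log^6(2dN)}{N^3}\Big).
\end{equation}
Indeed, take $\eps$ equal to a large multiple of the expression in parentheses.
Then $K\le N^3$ and \eqref{eq:count} is at most $N$. If this $\eps$ exceeds $L_f$,
the point $x_0$ already satisfies \eqref{eq:rate}.

\begin{remark}[Density matrices]
The bounds on the number of evaluations in Theorem~\ref{th:upper} also hold on the
set of symmetric positive semidefinite $d\times d$ matrices of unit trace. The
$\ell^1$ and $\ell^\infty$ norms become the nuclear and spectral norms, $\one$
becomes the identity, and vertices become rank-one projectors. Scalar functions
act on eigenvalues, and $J$ is the operator associated with the quadratic form
$\Var(g)=\tr(\xs g^2)-(\tr\xs g)^2$. Only two points of the proof need a new
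justification. The equality \eqref{eq:corr} becomes an inequality $\le$, by the
Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$. The convexity of
$\KL(\xs,\cdot)$ follows from the operator concavity of the logarithm.
\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section, a \emph{method} makes $N$ adaptive queries at points of $\R^d$,
receives the value and the gradient of the objective at each, and outputs a
feasible point. It may be randomized and may know all the constants that define
the class of problems. We extend it arbitrarily so that it is defined for every
sequence of answers. We shall construct random objectives on which every
deterministic method fails with probability at least $3/8$. By averaging, each
randomized method then fails with that probability on some fixed objective.

\subsection{Smoothed maxima with random offsets}

As in \cite{GN15}, the hard functions are locally smoothed maxima of affine
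functions. Given finitely many affine \emph{pieces} $v_i(x)$, an exponent
$q\in(1,2]$ and $\delta>0$, set
\begin{equation}\label{eq:smooth}
F(x)=\max\Big\{\sum_ip_iv_i(x)-\frac\delta2\|p\|_q^2:\ p\ge0,\ \sum_ip_i=1\Big\}.
\end{equation}
This function is convex and nondecreasing in each piece, and
\[
\max_iv_i-\delta/2\le F\le\max_iv_i .
\]
Let $1/q+1/q'=1$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex
in the $\ell^q$ norm. Hence the right-hand side of \eqref{eq:smooth}, as a
function of the vector $(v_i)$, is $(q'-1)/\delta$-smooth in the $\ell^{q'}$ norm
\cite[Chapter 5]{B17}.

Say that piece $i$ is \emph{active} at $x$ if $v_i(x)\ge\max_jv_j(x)-\delta$. On
probability vectors, the partial derivatives of $\frac12\|p\|_q^2$ lie in $[0,1]$.
The optimality conditions for \eqref{eq:smooth} then show that $p_i=0$ for every
inactive piece. Consequently, \emph{deleting a piece that is inactive at $x$
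changes neither $F(x)$ nor $\nabla F(x)$.}

\begin{lemma}\label{lem:active}
Let $n\ge2$ and $v_i(x)=l_i(x)-\xi_i$ for $1\le i\le n$, where the $l_i$ are fixed
affine functions and the $\xi_i$ are independent and uniform on $[0,n\delta]$. An
additional piece $v_0=0$ is allowed. When a deterministic method is run on $F$,
the expected number of pieces $i\ge1$ that are active at one or more of the $N$
queries is at most $2N$.
\end{lemma}

\begin{proof}
Let $x^{(i)}_t$ be the $t$-th query when the method is run with piece $i$ deleted.
This point does not depend on $\xi_i$. If in the run on $F$ piece $i$ is first
active at query $t$, then that query is $x_t^{(i)}$, and one of two things
happens. The first is that piece $i$ is strictly larger than all the others there;
for each $t$, this occurs for at most one $i$. The second is that
\[
M-\delta\le l_i(x_t^{(i)})-\xi_i\le M,\qquad M=\max_{j\ne i}v_j(x_t^{(i)}).
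\]
Conditionally on the other offsets, this has probability at most $1/n$. Sum over
$i$ and $t$.
\end{proof}

\subsection{The simplex}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $L>0$,
$0\le\Lambda\le L$, $N\ge1$ and $d\ge64N$. For every method there is a convex
function $f$ on $\R^d$, $L$-smooth in the $\ell^1$ norm and with a minimizer on
$\Delta$ for which $\Ls\le\Lambda$, such that the output $\hat x$ satisfies
\[
f(\hat x)-\fs\ge c\Big(\frac{\Lambda}{N^2\log(2N)}+\frac{L}{N^3}\Big)
\]
with probability at least $3/8$.
\end{theorem}

\begin{proof}
It suffices to obtain each term separately. We may work in any dimension
$d'\le d$. Indeed, adding the last $d-d'+1$ coordinates together maps $\Delta$
onto the smaller simplex and vertices onto vertices, and it does not increase
$\ell^1$ distances.

\emph{The term $L/N^3$.} Work in dimension $n=16N$, with $q=2$ and
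$\delta=1/(8n^2)$. Let $F$ have the pieces $0,x_1-\xi_1,\dots,x_n-\xi_n$, with
offsets as in Lemma~\ref{lem:active}. Let $F_j$ be obtained by deleting the piece
$x_j-\xi_j$. It is $1/\delta$-smooth in the $\ell^2$ norm, and hence in the
$\ell^1$ norm. It does not depend on $x_j$ and is nondecreasing in the other
coordinates. So the $j$-th vertex is a minimizer, $\Ls=0$, and the minimum is at
most $0$. On the other hand, if $x\in\Delta$ and $x_j\le\frac12$, then
\[
F_j(x)\ge\frac1{2n}-\frac1{8n}-\frac\delta2>\frac1{4n}.
\]

Choose $j$ uniformly and independently of the offsets, and compare the runs on
$F$ and $F_j$. They coincide unless piece $j$ is active during the run on $F$. By
Lemma~\ref{lem:active}, this has probability at most $2N/n$. The output of the run
on $F$ has $\hat x_j>\frac12$ with probability at most $1/n$. Thus, with
probability at least $1-(2N+1)/n\ge13/16$, the error on $F_j$ exceeds $1/(4n)$.
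For $f=L\delta F_j$ this is an error larger than $L/(32n^3)$.

\emph{The term $\Lambda/(N^2\log(2N))$.} Let $n\ge16N$ and $\delta=1/(4n)$, and
let $\sigma_1,\dots,\sigma_n$ be independent random signs. Let $G(v)$, for
$v\in\R^n$, be the function \eqref{eq:smooth} with pieces $\sigma_iv_i-\xi_i$.
Then $G(-\sigma)\le-1$, whereas $G(v)>-\frac12$ unless $\sigma_iv_i<0$ for
every $i$.

By Lemma~\ref{lem:active}, some fixed piece $i$ is active during the run with
probability at most $2N/n\le\frac18$. If it is never active, the output $\hat v$
is that of the run with piece $i$ deleted. The latter is independent of
$\sigma_i$. Therefore, for any $q\in(1,2]$,
\begin{equation}\label{eq:cube}
\mathbb{P}\big(G(\hat v)-G(-\sigma)>\tfrac12\big)\ge1-\tfrac18-\tfrac12=\tfrac38 .
\end{equation}

Now take $n\in[16N,32N)$ to be a power of two, $q'=\log_2n$, and a matrix $W$ with
entries $\pm1$ and $WW^T=nI$. For $x=(x',x'')\in\R^{2n}$, put
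$v(x)=\sqrt n\,W(x'-x'')$. The vector $-n^{-3/2}W^T\sigma$ has Euclidean norm
$n^{-1/2}$, and so $\ell^1$ norm at most $1$. It is therefore of the form $x'-x''$
with $x\in\Delta$, and for this $x$ we have $v(x)=-\sigma$. The map
$x\mapsto v(x)$ has norm $2\sqrt n$ from $\ell^1$ to $\ell^{q'}$. Consequently,
\[
f(x)=\frac{\Lambda}{16n^2\log_2n}\,G(v(x))
\]
is $\Lambda$-smooth in the $\ell^1$ norm, and in particular $\Ls\le\Lambda$. A
query to $f$ can be answered with one query to $G$. By \eqref{eq:cube}, the error
is at least $\Lambda/(32n^2\log_2n)$ with probability at least $3/8$.
\end{proof}

Theorem~\ref{th:lower} matches \eqref{eq:rate} up to logarithmic factors, for
every value of the ratio $\Lambda/L$. In the first construction $f$ does not
depend on $x_j$, so $\diag(\xs)\nabla^2f$ vanishes too. The term $L_f/N^3$ is
therefore also unavoidable if the curvature is weighted with $\diag(\xs)$, as in
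\cite{DSZ}, instead of with $J$.

\subsection{The hypercube}

On $[0,1]^d$ with the bit entropy, the Jacobian of the mirror map is
$\diag(x_i(1-x_i))$, and it again vanishes at the vertices. For functions that are
$L$-smooth in the Euclidean norm, AMD has error $\cO(Ld/N^2)$ \cite{DSZ}. In
contrast with the simplex, a minimizer at a vertex is now of no help.

\begin{theorem}\label{th:cube}
Let $L>0$, $N\ge1$ and $d\ge16N$. For every method there is a convex function,
$L$-smooth in the Euclidean norm and minimized over $[0,1]^d$ at a vertex, on
which the error exceeds $2^{-14}Ld/N^2$ with probability at least $3/8$.
\end{theorem}

\begin{proof}
Use the function $G$ above with $n=16N$ and $q=2$. Choose $n$ disjoint blocks of
$m=\lfloor d/n\rfloor\ge d/(2n)$ coordinates, and let $v_i(x)$ be the mean of
$2x_j-1$ over the $i$-th block. By monotonicity, $G(v(x))$ is minimized at a
vertex with $v(x)=-\sigma$. It is smooth with constant $16n/m\le32n^2/d$. Multiply
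it by $Ld/(32n^2)$ and apply \eqref{eq:cube}.
\end{proof}

\section{Quadratic objective functions}\label{sec:quad}

We return to the problems that prompted the question in \cite{DSZ}:
\begin{equation}\label{eq:quad}
f(x)=\tfrac12\|Bx\|_2^2+\inner{c,x},\qquad B=(b_1,\dots,b_d)\in\R^{m\times d}.
\end{equation}
Here $L_f=\max_i\|b_i\|_2^2$, $\Ls=\rho(BJB^T)$ and $\kappa=\Ls/\eps$. In the
first construction of Theorem~\ref{th:lower}, the coordinates of large curvature
have to be discovered one at a time. Products of $B$ with random vectors reveal
them all at once.

\begin{theorem}\label{th:quad}
Let $f$ be given by \eqref{eq:quad}, $0<\eps\le L_f$ and $0<\beta<1$. There is a
randomized algorithm, which does not require $\xs$ or $\Ls$, whose best point has
error at most $\eps$ with probability at least $1-\beta$ after
\[
\cO\Big(\big(1+\sqrt{\Ls/\eps}\,\big)\log^{\cO(1)}(2mdK/\beta)\Big)
\]
products of $B$ or $B^T$ with a vector, each accompanied by $\cO(m+d)$ operations.
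\end{theorem}

\subsection{A filtered mirror step}

We replace the mirror step by one whose result has small weighted curvature. The
inner iteration is modelled on solvers for packing semidefinite programs
\cite{PTZ12}. Similar scores are used to detect outliers in \cite{DHL19}, and
their estimation by random projection is taken from \cite{AK07}. What is needed in
addition is that the result should still satisfy the mirror descent inequality.

Let $q_1,\dots,q_d\in\R^{m+1}$ have last component $\frac12$, and put
$Q(z)=\sum_iz_iq_iq_i^T$. We write $\|Q\|$ for the spectral norm. Note that
$\|z\|_1\le4\|Q(z)\|$ for $z\ge0$.

\begin{lemma}\label{lem:filter}
There is an absolute constant $C$ with the following property. Let $w>0$ and $v$
be vectors in $\R^d$. Suppose that $\|Q(\xs)\|\le\frac12$, and that $\ell\ge2$ is
such that $d$, $m+1$, $\max_i\|q_i\|_2^2$ and $\|\log w-v\|_\infty$ are at most
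$e^\ell$. Put $\Gamma=C\ell^2$ and $\eta=e^{-\ell}$. Without knowledge of $\xs$,
and with probability at least $1-\beta$, one can compute a positive $z\in\Delta$
such that
\begin{equation}\label{eq:filter}
\|Q(z)\|\le\Gamma,\qquad \KL(\xs,z)\le\KL(\xs,w)+\inner{v,\xs-z}+2\eta .
\end{equation}
The number of products with the matrix $(q_1,\dots,q_d)$ or its transpose, and the
number of vector operations, are polynomial in $\ell$ and $\log(1/\beta)$.
\end{lemma}

\begin{proof}
\emph{An iteration without normalization.} Let $b=e^\ell+2\ell+\log(4\Gamma)$. Fix
$\omega\in[-4b,4b]$ and put $\xi=\log w-v+\omega\one$. We first find $z$ such
that, with $\tau=\xi-\log z$,
\begin{equation}\label{eq:unnorm}
\tau\ge0,\qquad\|Q(z)\|\le\Gamma,\qquad 2\inner{\tau,\xs}\le\inner{\tau,z}+\eta .
\end{equation}
Start from $z_i=\min\{e^{\xi_i},e^{-2\ell}\}$, so that $\|Q(z)\|\le1$, and from
$U=2\max_i\tau_i$. The iteration consists of phases of
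\[
T=2\big\lceil1+\Gamma\log_2(4\Gamma e^{2\ell})\big\rceil
\]
rounds, and $U$ is halved after each phase. It stops as soon as
$U\le\max\{\eta,\inner{\tau,z}\}$, so there are at most $P=\cO(\ell+\log\Gamma)$
phases. In a round, let
\[
Y=e^{Q(z)}/\tr e^{Q(z)},\qquad \pi_i=q_i^TYq_i ,
\]
and compute estimates $\hat\pi_i\in[\pi_i/2,2\pi_i]$ as described at the end of
the proof. Select the indices with $\tau_i>U\hat\pi_i/8$. For each of them,
replace $z_i$ by $\min\{e^{\xi_i},(1+1/\Gamma)z_i\}$ and update $\tau_i$. Thus $z$
never decreases, $\tau$ never increases, and $\tau\ge0$.

Suppose that $\|Q(z)\|\le\Gamma$ before a round. The increment $X$ of $Q(z)$ then
satisfies $0\preceq X\preceq I$, so $e^X\preceq I+2X$. By the Golden--Thompson
inequality, $\log\tr e^{Q(z)}$ increases by at most
\[
2\tr(YX)\le\frac2\Gamma\sum_{i\ \mathrm{selected}}z_i\pi_i
\le\frac{32}{\Gamma}\,\frac{\inner{\tau,z}}{U}\le\frac{32}{\Gamma}.
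\]
The quantity $1+\ell+32PT/\Gamma=\cO((\ell+\log\Gamma)^2)$ is at most $\Gamma$ if
$C$ is large enough. Since $\|Q\|\le\log\tr e^Q$, induction shows that
$\|Q(z)\|\le\Gamma$ throughout. In particular, $z_i\le4\Gamma$.

We next show that $2\inner{\tau,\xs}\le U$ throughout; the stopping rule then
gives the last inequality in \eqref{eq:unnorm}. The bound holds initially and
persists while $U$ is fixed. A coordinate that is ever selected starts at
$e^{-2\ell}$. Each of its selections, except possibly the last, multiplies it by
$1+1/\Gamma\ge2^{1/\Gamma}$. So it is selected at most $T/2$ times. In a round
where $i$ is not selected, $\tau_i\le U\pi_i/4$. At the end of a phase, therefore,
$\tau_i\le\frac U2\bar\pi_i$, where $\bar\pi_i$ is the mean of $\pi_i$ over the
phase. In every round $2\inner{\pi,\xs}=2\tr(YQ(\xs))\le1$. Hence
$2\inner{\tau,\xs}\le U/2$ at the end of the phase, as required.

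\emph{Normalization.} We have $\log w-\log z=\tau+v-\omega\one$, and
\eqref{eq:unnorm} implies $\inner{\tau,\xs-z}\le\eta$. Thus \eqref{eq:three} gives
\begin{equation}\label{eq:omega}
\KL(\xs,z)\le\KL(\xs,w)+\inner{v,\xs-z}+\omega(\|z\|_1-1)+\eta .
\end{equation}
For $\omega=-4b$ we have $\|z\|_1\le\sum_ie^{\xi_i}\le1$. For $\omega=4b$ we have
$e^{-2\ell}\le z_i\le4\Gamma$, so $3b\le\tau_i\le5b$. Then \eqref{eq:unnorm} gives
$6b\le5b\|z\|_1+1$, and $\|z\|_1\ge1$.

Bisection in $\omega$, storing the vectors computed at the two ends, produces
values $\omega_-<\omega_+\le\omega_-+\eta$ with outputs that satisfy
$\|z_-\|_1\le1\le\|z_+\|_1$. No continuity in $\omega$ is needed. Choose
$t\in[0,1]$ so that $z=(1-t)z_-+tz_+\in\Delta$, and take the same convex
combination of the two inequalities \eqref{eq:omega}. The terms containing
$\omega$ add up to
\[
(\omega_+-\omega_-)(1-t)(1-\|z_-\|_1)\le\eta ,
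\]
and \eqref{eq:filter} follows by convexity.

\emph{Estimation of the scores.} Let $p$ be a Taylor polynomial of degree
$\cO(\Gamma)$ with $0.9\,e^{t/2}\le p(t)\le e^{t/2}$ on $[0,\Gamma]$. In each
round, draw fresh standard Gaussian vectors $\gamma_1,\dots,\gamma_n$ and set
\[
\hat\pi_i=\frac{\sum_j\inner{p(Q(z))\gamma_j,q_i}^2}
{\sum_j\|p(Q(z))\gamma_j\|_2^2}.
\]
The numerator and the denominator have means $n\,q_i^Tp(Q(z))^2q_i$ and
$n\tr p(Q(z))^2$. By Bernstein's inequality for weighted sums of squared
Gaussians, each is within $10\%$ of its mean, except with probability
exponentially small in $n$. In that case $\hat\pi_i\in[\pi_i/2,2\pi_i]$. The
choice $n=\cO(\ell+\log(1/\beta))$ allows a union bound over all indices and all
rounds. Finally, a product with $Q(z)$ needs one product with $(q_1,\dots,q_d)$
and one with its transpose.
\end{proof}

\subsection{The outer iteration}

\begin{proof}[Proof of Theorem~\ref{th:quad}]
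Each partial derivative of $f$ varies by at most $2L_f$ over $\Delta$. If
$\partial_if(\one/d)>\min_j\partial_jf(\one/d)+4L_f$, the optimality conditions
give $\xs_i=0$, and we delete coordinate $i$. After adding a multiple of $\one$ to
$c$, we may then assume that $\|\nabla f\|_\infty\le4L_f$ on $\Delta$.

We make one run for each guess $\bar\kappa=2,4,8,\dots$, up to the first that is
at least $K+2$, and keep the best output. A run is abandoned if it exceeds the
cost computed below or does not produce a point of $\Delta$. It is enough to
analyse the first run with $\bar\kappa\ge\kappa+2$.

Let $\ell=C_0\log(2mdK)$, where $C_0$ is a large absolute constant. Take $\Gamma$
and $\eta$ from Lemma~\ref{lem:filter}, and put
\[
\theta=\big(8\bar\kappa E(\Gamma+1)\big)^{-1/2}.
\]
Initialize $w_0$, $x_0$ and $A_0$ as in Algorithm~\ref{alg:main}. While
$A_k<E/\eps$, set
\[
a_k=\theta A_k,\qquad R_k=\frac{\bar\kappa E}{A_k},\qquad
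q_i=\frac12\Big(\frac{b_i-Bx_k}{\sqrt{R_k}},\,1\Big),
\]
and obtain $z_k$ from Lemma~\ref{lem:filter} with $w=w_k$ and
$v=a_k\nabla f(x_k)$. Then put
\begin{gather*}
A_{k+1}=A_k+a_k,\qquad x_{k+1}=\frac{A_kx_k+a_kz_k}{A_{k+1}},\qquad
s_k=a_k\big(\nabla f(x_{k+1})-\nabla f(x_k)\big),\\
r_k=s_k-\inner{s_k,x_k}\one,\qquad w_{k+1}=z_k\exp(-\hat r_k)+\frac{\eta}{d}\one .
\end{gather*}
Here $\hat r_k$ is $r_k$ with its entries clipped to $[-1,1]$, and the product is
componentwise. There are at most $\nu/\theta$ steps. We allow the lemma a failure
probability $\beta\theta/\nu$ in each of them, which gives the stated cost.

Let $V_k=A_k(f(x_k)-\fs)+\KL(\xs,w_k)$. If $C_0$ is large, then
$3\eta\nu/\theta\le1$. We show by induction that $V_k\le E-1+3k\eta\le E$. This
implies that the last iterate has error at most $\eps$. The case $k=0$ is
contained in Lemma~\ref{lem:step}.

We first check the hypotheses of Lemma~\ref{lem:filter} at step $k$. Since
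$\|B(x_k-\xs)\|_2^2\le2(f(x_k)-\fs)\le2E/A_k$ and $\Ls\le\kappa E/A_k$,
\[
\Big\|\sum_i\xs_i(b_i-Bx_k)(b_i-Bx_k)^T\Big\|\le\Ls+\|B(x_k-\xs)\|_2^2\le R_k .
\]
The two diagonal blocks of the positive semidefinite matrix $Q(\xs)$ thus have
norm at most $\frac14$, and so $\|Q(\xs)\|\le\frac12$. Moreover,
$\|q_i\|_2^2\le K+1$, $\|v\|_\infty\le4EK$, and the entries of $w_k$ lie in
$[\eta/d,4]$. The remaining hypotheses therefore hold for large $C_0$.

If $\hat t$ is the real number $t$ clipped to $[-1,1]$, then $|t-\hat t|\le t^2/4$
and $e^{-\hat t}\le1-\hat t+\frac34\hat t^2\le1-t+t^2$. Consequently,
\begin{align}
\KL(\xs,w_{k+1})-\KL(\xs,z_k)
&\le\inner{\hat r_k,\xs}+\inner{\exp(-\hat r_k),z_k}-1+\eta\nonumber\\
&\le\inner{s_k,\xs-z_k}+\inner{r_k^2,\xs+z_k}+\eta .\label{eq:clip}
\end{align}
The $i$-th entry of $r_k$ is $a_k\inner{b_i-Bx_k,B(x_{k+1}-x_k)}$, and
$\|B(x_{k+1}-x_k)\|_2^2=2D_f(x_k,x_{k+1})$. By the choice of $\theta$,
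\[
\inner{r_k^2,\xs+z_k}\le8a_k^2R_k\,\|Q(\xs+z_k)\|\,D_f(x_k,x_{k+1})
\le A_kD_f(x_k,x_{k+1}).
\]
Adding \eqref{eq:avg}, \eqref{eq:filter} and \eqref{eq:clip} now gives
$V_{k+1}\le V_k+3\eta$, which completes the induction.
\end{proof}

\begin{remark}
The constants and the powers of the logarithms in Theorems~\ref{th:upper} and
\ref{th:quad} have not been optimized, and the algorithms have not been tested
numerically. The exact logarithmic factors in the optimal rate remain open.
\end{remark}

\end{document}
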